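# Calibration Without Chronology: What a Frequency Table Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency table of past forecasts and outcomes suffices for calibeating. We ask how well calibrated one can be with nothing more than that table. For binary outcomes, the smallest calibration error that such an "order-blind" procedure can guarantee is exactly $1/4$, and the smallest quadratic calibration score is $1/16$. Both are attained by forecasting 75% when it has mostly rained and 25% otherwise, with randomization near ties. For the quadratic score this is essentially the only optimal procedure. If the procedure must also calibeat, the two constants become exactly $1/e$ and $1/4$. Counting all patterns of length up to $k+1$ still leaves an error of order $k^{-1/2}$, and with $m$ outcomes the best error in total variation is $1-m^{-1/3}$, in both cases up to logarithmic factors in the small term.

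## 1 Introduction

A weather forecaster is *calibrated* if, for each probability $x$ that she announces, it rains on about a fraction $x$ of the days on which she announces it. Her record can be checked without knowing any dates. Shuffling the days changes neither her calibration score, nor her Brier score, nor their difference, the refinement score, which measures how well she sorts the days into bins.

Foster and Hart (2023) showed that her forecasts can also be *improved* without knowing any dates. Whenever she announces $b$, one announces instead the past frequency of rain on her $b$-days. This "calibeats" her: in the long run, its Brier score is no larger than her refinement score. All that it needs is a table saying how often each forecast was followed by each outcome.

We call a procedure *order-blind* if it uses the past only through this table. It may randomize, and it may depend on the table in an arbitrary way. Bayesian forecasters with exchangeable priors are order-blind. So is every recalibration method that treats its data symmetrically and is refitted each day to the whole record.

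The simple calibeating procedure is not calibrated. If $n$ rainy days are followed by $n$ dry days, all in one bin, then its average forecast is about 85%, although it rains half the time. To add calibration, Foster and Hart use a more elaborate procedure, which keeps track of its own past forecasts. Is this necessary?

> *Question: Can calibration be obtained from the frequency table alone? If not, how close can one get?*

Let $K$ be the average distance between a forecast and the frequency of rain in its bin, and let $\mathcal K$ be the average squared distance. Always forecasting 50% guarantees $K\le1/2$, and no deterministic procedure guarantees less (Oakes 1985; Dawid 1985). Stochastic procedures can guarantee $K\to0$ (Foster and Vohra 1998). Order-blind procedures turn out to lie exactly halfway.

> *Result: The smallest calibration error that an order-blind procedure can guarantee is $1/4$.*

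The lower bound comes from a double counting (Section 3). It holds even if the weather changes at most once, and even if one checks only that the *average* forecast is right. The bound is attained by a procedure that discards almost the entire table and asks only which outcome is in the majority (Theorem 2). For the score $\mathcal K$ there is essentially no other way to attain it (Theorem 3).

Requiring the procedure to calibeat makes matters worse, by an amount that we also determine exactly (Theorem 4):

| Procedures | Best guarantee for $K$ | Best guarantee for $\mathcal K$ |
|---|---|---|
| All | $0$ | $0$ |
| **Order-blind** | $1/4$ | $1/16$ |
| **Order-blind and calibeating** | $1/e$ | $1/4$ |
| Deterministic | $1/2$ | $1/4$ |

Thus, in the worst case, the quadratic calibration score of *every* order-blind calibeating procedure is as large as that of the constant 50% forecast.

We then consider larger tables. Counting all weather patterns of length up to $k+1$ is, up to a logarithmic factor, no better than remembering the last $k$ days (Theorem 5). With $m$ possible outcomes, the best order-blind error in total variation tends to the largest possible value, $1$, and we find the exponent of the convergence (Theorem 6).

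The closest earlier results that we know concern rules that approximately best reply to the empirical past. Stoltz and Lugosi (2005) showed that exponential weights can have linear internal regret. Braverman, Mao, Schneider, and Weinberg (2018) and Deng, Schneider, and Sivan (2019) showed how to exploit "mean-based" learners, and Jain and Perchet (2024) and Lin and Chen (2024) gave such examples in persuasion. The idea of playing one action for a long time and then switching comes from this literature. Those arguments rely on knowing how the learner responds to the table. Here the response is arbitrary, and we optimize over it. On the positive side, Chen, Huang, Jordan, and Luo (2026), Hu, Tian, and Yang (2026), and Foster and Hart (2026) strengthen the guarantees for calibeating with calibration. Our results imply that no such guarantee, at any rate of convergence, can be obtained from the table alone.

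## 2 The Setup

Until Section 7 the set of actions is $A=\{0,1\}$, with $1$ standing for rain, and forecasts lie in $[0,1]$. Let $B$ be a finite set. In period $t$ a reference forecast $b_t\in B$ is announced, we choose a forecast $c_t$, and then the action $a_t$ is revealed. The sequences $\mathbf a$ and $\mathbf b$ are arbitrary and are fixed in advance.

### 2.1 The Scores

Let $n_t(x)$ be the number of periods $s\le t$ with $c_s=x$. Let $\bar a_t(x)$ be the average action in these periods, and put $\varepsilon_t(x):=\bar a_t(x)-x$. The two calibration scores are
$$K_t:=\sum_x\frac{n_t(x)}t|\varepsilon_t(x)|,\qquad \mathcal K_t:=\sum_x\frac{n_t(x)}t\,\varepsilon_t(x)^2 .$$
We have $K_t^2\le\mathcal K_t$ and
$$tK_t=\max_{|f|\le1}\ \sum_{s\le t}f(c_s)(a_s-c_s).\tag{1}$$

The Brier score is $\mathcal B_t:=(1/t)\sum_{s\le t}(a_s-c_s)^2$. The refinement score of $\mathbf b$ is $\mathcal R^{\mathbf b}_t:=\min_\phi(1/t)\sum_{s\le t}(a_s-\phi(b_s))^2$, where $\phi$ ranges over all relabelings. Defining $\mathcal R_t^{\mathbf c}$ in the same way, we have $\mathcal B_t=\mathcal R_t^{\mathbf c}+\mathcal K_t$.

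The guarantees of a procedure $\zeta$ are
$$K^*(\zeta):=\limsup_{t\to\infty}\ \sup_{\mathbf a,\mathbf b}\mathbb E[K_t],\qquad \mathcal K^*(\zeta):=\limsup_{t\to\infty}\ \sup_{\mathbf a,\mathbf b}\mathbb E[\mathcal K_t].$$
By (1), for every $v>K^*(\zeta)$ there is a constant $M$ such that
$$\Big|\,\mathbb E\sum_{s\le t}f(c_s)(a_s-c_s)\Big|\le vt+M\tag{2}$$
for all $t$, all sequences, and all measurable $f$ with $|f|\le1$. Averaging extends (2) to random sequences that are drawn in advance.

A procedure is *calibeating* if $\limsup_t\sup_{\mathbf a,\mathbf b}\mathbb E[\mathcal B_t-\mathcal R_t^{\mathbf b}]\le0$. Let $\bar a^{\mathbf b}_{t-1}(b)$ be the average action in the periods $s<t$ with $b_s=b$, or $1/2$ if there are none. Theorem 3 of Foster and Hart (2023) says that the forecasts $c_t=\bar a^{\mathbf b}_{t-1}(b_t)$ always give
$$0\le\mathcal B_t-\mathcal R_t^{\mathbf b}\le|B|\,\frac{\ln t+1}t.\tag{3}$$

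### 2.2 Order-Blind Procedures

The *table* at time $t$ lists, for each $(b,a)\in B\times A$, the number of periods $s\le t$ with $(b_s,a_s)=(b,a)$. A procedure is *order-blind* if $c_t$ is drawn from a distribution that depends only on $b_t$ and on the table at time $t-1$. Since the table determines $t$, the procedure may vary with time.

The table does not include our own past forecasts. These can serve as time stamps, and with them calibration is possible (Foster and Hart 2023, Theorem 5).

All our lower bounds use a constant sequence $\mathbf b$, and so they hold for every $B$. The table is then a pair $(i,j)$, the numbers of rainy and dry periods, and we write $c(i,j)$ for the random forecast at that table. Finite action sequences are written as words: $1^i0^j$ stands for $i$ rainy periods followed by $j$ dry ones, and $|w|$ is the length of the word $w$.

## 3 Two Ways to Sweep a Square

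Our main tool is an identity that all order-blind procedures satisfy. For a word $w$, let
$$D(w):=\mathbb E\sum_{s\le|w|}(c_s-a_s)$$
be the total *bias* of the procedure when the actions are given by $w$.

**Proposition 1.** *For every order-blind procedure and every $n\ge1$,*
$$\sum_{i=0}^{n-1}\Big[D(1^i0^n)-D(1^i)-D(0^i1^n)+D(0^i)\Big]=n^2.\tag{4}$$

**Proof.** We have
$$D(1^i0^n)-D(1^i)=\sum_{j=0}^{n-1}\mathbb E[c(i,j)],\qquad D(0^j1^n)-D(0^j)=\sum_{i=0}^{n-1}\big(\mathbb E[c(i,j)]-1\big).$$
Sum the first equality over $i<n$, sum the second over $j<n$, and subtract. $\square$

The square of tables $\{0,\dots,n-1\}^2$ is swept once by dry spells and once by rainy spells, and the procedure must make the same forecasts in both sweeps. The total length of the $4n$ words in (4) is
$$\sum_{i=0}^{n-1}(2n+4i)=4n^2-2n,\tag{5}$$
which is the source of the constant $1/4$.

## 4 A Simple Optimal Procedure

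Put $\xi_s:=2a_s-1$, and let $X_t(b)$ be the sum of $\xi_s$ over the periods $s\le t$ with $b_s=b$. This is the lead of rain over no rain in the $b$-bin. The *majority procedure* draws $U_t$ uniformly from $[-1,1]$ and forecasts
$$c_t=\begin{cases}3/4&\text{if }X_{t-1}(b_t)>\sqrt t\,U_t,\\ 1/4&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Every order-blind procedure $\zeta$ has $K^*(\zeta)\ge1/4$ and $\mathcal K^*(\zeta)\ge1/16$. The majority procedure attains both bounds. Specifically, for all $t$, $\mathbf a$, and $\mathbf b$, it gives*
$$\mathbb E[K_t]\le\frac14+\frac{|B|+2}{2\sqrt t},\qquad \mathbb E[\mathcal K_t]\le\frac1{16}+\frac{|B|+2}{2\sqrt t}.$$

**Proof.** Let $v>K^*(\zeta)$. Taking $f\equiv1$ in (2) gives $|D(w)|\le v|w|+M$ for every word $w$. Then (4) and (5) give $n^2\le4n^2v+4nM$ for all $n$, and so $v\ge1/4$. The second lower bound follows from $\mathbb E[\mathcal K_t]\ge(\mathbb E[K_t])^2$.

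For the majority procedure, put $\Psi(x,h):=\mathbb E[(x-hU_1)_+]$. This function is nonnegative and $(1/2)$-Lipschitz in $h$. For $h>0$, its derivative in $x$ is $\mathbb P[x>hU_1]$, which is $1/(2h)$-Lipschitz in $x$. Let $P_s:=\sum_b\Psi(X_s(b),\sqrt s)$ and $\pi_s:=\mathbb P[c_s=3/4]$. Changing first $h$ and then $x$ gives
$$P_s-P_{s-1}\le\frac{|B|}2\big(\sqrt s-\sqrt{s-1}\big)+\pi_s\xi_s+\frac1{4\sqrt s}.$$
Since $P_0=0\le P_t$, summing yields $\sum_{s\le t}\pi_s\xi_s\ge-(|B|+1)\sqrt t/2$.

Let $S$ be the sum of $\xi_s$ over the periods $s\le t$ with $c_s=3/4$. Its mean is $\sum_s\pi_s\xi_s$ and its variance is at most $t/4$. Therefore
$$\mathbb E\Big[n_t(\tfrac34)\big(\tfrac12-\bar a_t(\tfrac34)\big)_+\Big]=\tfrac12\,\mathbb E[(-S)_+]\le\frac{(|B|+2)\sqrt t}4 .$$
Now $(1/2-\bar a_t(3/4))_+=(|\varepsilon_t(3/4)|-1/4)_+$. The $1/4$-bin is symmetric, and so
$$\mathbb E\sum_x\frac{n_t(x)}t\big(|\varepsilon_t(x)|-\tfrac14\big)_+\le\frac{|B|+2}{2\sqrt t}.$$
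This gives the bound on $K_t$. It also gives the bound on $\mathcal K_t$, because $\varepsilon^2\le1/16+(|\varepsilon|-1/4)_+$ whenever $|\varepsilon|\le3/4$. $\square$

The majority procedure is the perturbed best reply of Hannan (1957) applied to two forecasts, and the second part of the proof is a standard no-regret argument. One might expect a finer use of the table to do at least as well. The next result, proved in Appendix A.1, shows that it does not.

**Theorem 3.** *Let $\zeta$ be an order-blind procedure with $\mathcal K^*(\zeta)=1/16$, and let $\mathbf b$ be constant. Then $\zeta$ asymptotically agrees with the majority procedure at almost all tables:*
$$\lim_{t\to\infty}\frac1{t^2}\sum_{0\le i<j<t}\Big(\mathbb E\big|c(i,j)-\tfrac14\big|+\mathbb E\big|c(j,i)-\tfrac34\big|\Big)=0 .$$

**Remarks.** *(a)* The lower bound uses only the expected forecasts. It therefore also holds for mixtures of order-blind procedures, that is, when one random seed is shared by all periods.

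*(b)* A single infinite sequence suffices for the lower bound. After any word $u$, an order-blind procedure continues as an order-blind procedure. Hence for each $\delta>0$ there are arbitrarily long words $w$ with $|D(uw)|\ge(1/4-\delta)|uw|$. Concatenating such words, with $\delta\to0$, gives a sequence on which $\limsup_t\mathbb E[K_t]\ge1/4$.

*(c)* Identity (4) combines different horizons. If the procedure is designed for one known horizon, the smallest bias per period that it can guarantee tends to $1/6$ (Appendix A.2). Calibration thus fails at every large horizon.

## 5 Calibeating by an Order-Blind Procedure

The majority procedure does not calibeat. We now find the cost of insisting on calibeating.

**Theorem 4.** *(i) Every order-blind calibeating procedure $\zeta$ has $K^*(\zeta)\ge1/e$ and $\mathcal K^*(\zeta)=1/4$.*

*(ii) There is an order-blind calibeating procedure $\zeta$ with $K^*(\zeta)=1/e$.*

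**Proof.** Part (ii) is obtained by randomly rounding the bin average; see Appendix A.3. We prove (i). Let $\rho_t\to0$ be positive numbers such that $\mathbb E[\mathcal B_t-\mathcal R_t^{\mathbf b}]\le\rho_t$ for all sequences. Since $\mathcal K_t\le\mathcal B_t$ and $\mathcal R_t^{\mathbf b}\le1/4$, we have $\mathcal K^*(\zeta)\le1/4$.

Take $\mathbf b$ constant. We first show that calibeating determines the forecasts at most tables, using a beta-binomial sequence as in Appendix A.1.1 of Foster and Hart (2023). Draw $\theta$ uniformly from $[0,1]$, and let the actions be i.i.d. Bernoulli$(\theta)$. The $s+1$ tables at time $s$ are then equally likely, and at the table $(i,j)$ the conditional probability of rain is $\hat\theta(i,j):=(i+1)/(i+j+2)$. Therefore
$$\mathbb E[(a_s-c_s)^2]=\mathbb E[\hat\theta(1-\hat\theta)]+\mathbb E[(c_s-\hat\theta)^2],$$
where $\hat\theta$ is evaluated at the table at time $s-1$. Jensen's inequality, applied twice, gives $\mathbb E[\hat\theta(1-\hat\theta)]\ge\mathbb E[\theta(1-\theta)]\ge\mathbb E[\mathcal R_t^{\mathbf b}]$. Every table with $i+j<t$ has probability at least $1/t$, and so
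$$\sum_{i+j<t}\mathbb E\big[(c(i,j)-\hat\theta(i,j))^2\big]\le t^2\rho_t .$$

Fix $0<p<1$. Among the first $\lceil t\sqrt{\rho_t}\,\rceil$ integers above $pt$ there is one, call it $i_t$, whose terms contribute at most $t\sqrt{\rho_t}$ to this sum. Note that $i_t/t\to p$.

Consider the word $1^{i_t}0^{t-i_t}$. On its dry part the forecasts are close to $\hat\theta(i_t,j)$ in mean square, by the choice of $i_t$. On its rainy part they are close to $1$ in mean square, by calibeating on the word $1^{i_t}$, whose refinement score is $0$. With $y_s:=\min\{1,pt/s\}$ we thus have
$$\frac1t\sum_{s\le t}\mathbb E[(c_s-y_s)^2]\to0.\tag{6}$$
It follows that
$$\frac{D(1^{i_t}0^{t-i_t})}t\to\int_p^1\frac p\tau\,d\tau=p\ln\frac1p,\qquad \mathbb E[\mathcal B_t]\to\int_p^1\frac{p^2}{\tau^2}\,d\tau=p(1-p).$$
Taking $p=1/e$ gives $K^*(\zeta)\ge1/e$.

Next fix a small $\delta>0$, and relabel the forecasts above $1-\delta$ as $1$ and all others as $0$. By (6), this predicts the action correctly, except in $o(t)$ periods in expectation and in the dry periods with $y_s>1-2\delta$. Hence $\limsup_t\mathbb E[\mathcal R_t^{\mathbf c}]\le p/(1-2\delta)-p$. Since $\delta$ is arbitrary, $\mathbb E[\mathcal R^{\mathbf c}_t]\to0$, and so $\mathbb E[\mathcal K_t]\to p(1-p)$. Taking $p=1/2$ completes the proof. $\square$

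## 6 Counting Patterns

One may try to recover enough of the order by counting short patterns, as is done when fitting a Markov chain. In this section $\mathbf b$ is constant. For a word $w$, let $N(w)$ be the vector that lists how often each word of length at most $k+1$ occurs in $w$ as a consecutive block. A *$k$-pattern procedure* draws $c_t$ from a distribution that depends only on $N(a_1\cdots a_{t-1})$ and on the last $k$ actions. The order-blind procedures are the case $k=0$.

**Theorem 5.** *For $k\ge1$, every $k$-pattern procedure has $K^*(\zeta)\ge1/(16\sqrt k)$. For $k\ge2$, there is a procedure that uses only the last $k$ actions and has $K^*(\zeta)=O(\sqrt{\ln k/k})$.*

**Proof.** The procedure is given in Appendix A.3. For the lower bound we sweep the square with two slightly different coins. Put $d:=1/(2\sqrt k)$, $p:=(1+d)/2$, and $q:=(1-d)/2$. Let $\tau$ be the total variation distance between $k$ tosses of the $p$-coin and $k$ tosses of the $q$-coin. Their Hellinger affinity is $(1-d^2)^{k/2}$, and so
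$$\tau\le\sqrt{1-(1-d^2)^k}\le d\sqrt k=1/2.$$

*Step 1: the counts do not reveal which coin came first.* For $i,j\ge2k$ consider the histories
$$H:=0^k\,V\,W\,S,\qquad H':=0^k\,W\,V\,S' .$$
Here $V$ and $S'$ consist of $i$ and $k$ tosses of the $p$-coin, and $W$ and $S$ consist of $j$ and $k$ tosses of the $q$-coin. Take $V$, $W$, and $(S,S')$ independent, with $\mathbb P[S\ne S']=\tau$. We claim that the total variation distance between the laws of $(N(H),S)$ and $(N(H'),S')$ is at most $\tau+o(1)$ as $i\to\infty$, uniformly in $j$.

Condition on a common value $S=S'$, and on the first $k$ and last $k$ letters of $V$ and of $W$. The vectors $N(H)$ and $N(H')$ differ only through blocks that straddle a junction, and such a block uses at most $k$ letters on each side. Thus $\Delta:=N(H)-N(H')$ is now fixed. If $\Delta=0$ there is nothing to prove.

Otherwise, let $\tilde V$ and $\tilde W$ be the words of length $2k$ formed by the fixed letters of $V$ and $W$, and put
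$$u:=0^k\,\tilde V\tilde WS\,0^k,\qquad u':=0^k\,\tilde W\tilde VS\,0^k .$$
Then $N(u)-N(u')=\Delta$. Both words begin and end with $0^k$, so replacing $u'$ by $u$ inside any longer word adds $\Delta$ to its counts. Both have the same number of ones, so they are equally likely under the $p$-coin.

Cut the interior of $V$ into disjoint slots of length $|u|=7k$. Condition further on the set of slots that contain $u$ or $u'$, and on all letters outside these slots. If there are $r$ such slots, then for some fixed vector $N_0$,
$$N(H')=N_0+Z\Delta,\qquad N(H)=N_0+(Z+1)\Delta,\qquad Z\sim\mathrm{Binomial}(r,1/2).$$
The total variation distance between $Z$ and $Z+1$ tends to $0$ as $r\to\infty$, and $r\to\infty$ in probability as $i\to\infty$. There are finitely many possible pairs $(u,u')$, so the claim follows.

*Step 2: sweeping the square.* Let $c_{ij}$ and $c'_{ij}$ be the forecasts after $H$ and $H'$. Since $|x-q|+|x-p|\ge d$ for all $x$, Step 1 gives
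$$\mathbb E|c_{ij}-q|+\mathbb E|c'_{ij}-p|\ge d\,(1-\tau-o(1)).\tag{7}$$

Let $v>K^*(\zeta)$. Let the actions be $0^k$, then $i$ tosses of the $p$-coin, and then $n$ tosses of the $q$-coin. Apply (2) with $f(x)=\operatorname{sign}(q-x)$ at the horizons $k+i$ and $k+i+n$, and subtract. This shows that the sum of $\mathbb E|c_s-q|$ over the last $n$ periods is at most $v(2i+n)+O(1)$. Summing over $i<n$ gives
$$\sum_{2k\le i,j<n-k}\mathbb E|c_{ij}-q|\le2vn^2+O(n).$$
Exchanging the coins gives the same bound for the sum of $\mathbb E|c'_{ij}-p|$. Letting $n\to\infty$ and using (7), we get $4v\ge d(1-\tau)\ge1/(4\sqrt k)$. $\square$

## 7 Many Actions

Now let $A=\{1,\dots,m\}$, and let the forecasts be probability vectors on $A$. We measure the error of a bin by the total variation distance between its forecast and its empirical distribution of actions. For $m=2$ this gives the same $K_t$ as before. If $n_t(x,i)$ is the number of periods with forecast $x$ and action $i$, then
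$$t(1-K_t)=\sum_x\sum_{i\in A}\min\{n_t(x,i),\ n_t(x)\,x(i)\}.\tag{8}$$
We call the inner sum the *overlap* of the $x$-bin. Let $v_m$ be the infimum of $K^*(\zeta)$ over all order-blind procedures. Thus $v_2=1/4$, and the uniform forecast shows that $v_m\le1-1/m$.

**Theorem 6.** *There are constants $\kappa_1,\kappa_2>0$ such that, for every $m\ge2$,*
$$\frac{\kappa_1}{m^{1/3}(\ln m)^3}\le1-v_m\le\frac{\kappa_2\ln m}{m^{1/3}} .$$

**Proof.** The left inequality is proved in Appendix A.4. For the right one we may assume that $m\ge8$. Put $L:=\lfloor m^{2/3}\rfloor\le m/2$ and $\lambda:=m^{-1/3}$. Cut the periods $1,\dots,t$ into $L$ runs, at $L-1$ gaps chosen uniformly. Independently, assign to the runs $L$ distinct actions chosen uniformly.

Let $J_s$ be the number of runs begun by time $s$. The probability of a possible history of length $s$ depends only on $s$ and $J_s$. Given the table at time $s-1$, the action $a_{s-1}$ is therefore uniform among the $J_{s-1}$ actions seen so far, and it is independent of $c_s$. A forecast has at most $1/\lambda$ coordinates above $\lambda$, and so
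$$\mathbb P[c_s(a_{s-1})>\lambda]\le\mathbb E\big[1/(\lambda J_{s-1})\big].$$
Each run has expected length $t/L$, and $a_s=a_{s-1}$ in all but $L$ periods. Hence the expected number of periods with $c_s(a_s)>\lambda$ is at most $L+t(1+\ln L)/(\lambda L)$.

Let $Y_s$ be the sum of $c_s(i)$ over the actions $i$ that satisfy $c_s(i)\le\lambda$ and first occur in period $s$ or later. Given the history and $c_s$, the actions that first occur from $s$ on are a sample, without replacement, of at most $L$ out of at least $m/2$ unseen actions. Passing to sampling with replacement can only increase the expectation of a continuous convex function of the sample sum (Hoeffding 1963, Theorem 4). Using $e^z\le1+2z$ on $[0,1]$, we get
$$\mathbb E\big[e^{Y_s/\lambda}\big]\le\Big(1+\frac4{m\lambda}\Big)^L\le e^4,\qquad\text{and so}\qquad \mathbb P[Y_s>\lambda\ln m]\le\frac{e^4}m .$$

Call period $s$ *ordinary* if $c_s(a_s)\le\lambda$ and $Y_s\le\lambda\ln m$. Consider an $x$-bin, and let $s$ be its first ordinary period. Let $F$ be the set of actions $i$ with $x(i)\le\lambda$ that occur in period $s$ or later; take $F$ empty if the bin has no ordinary period. At most one member of $F$ occurred before $s$, and so $x(F)\le\lambda(1+\ln m)$. Every ordinary period of the bin has its action in $F$. The overlap of the bin is therefore at most $n_t(x)\,x(F)$ plus the number of its periods that are not ordinary. Summing over the bins in (8) gives
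$$\mathbb E[1-K_t]\le\lambda(1+\ln m)+\frac{1+\ln L}{\lambda L}+\frac{e^4}m+\frac Lt .$$
Some fixed sequence satisfies the same inequality. Letting $t\to\infty$ gives the result. $\square$

## A Appendix

### A.1 Uniqueness of the Majority Procedure

**Proof of Theorem 3.** Since $\mathcal K^*(\zeta)=1/16$, we have
$$|w|\,\mathbb E[\mathcal K_{|w|}]\le\frac{|w|}{16}+o(n),\qquad |D(w)|\le\frac{|w|}4+o(n),$$
uniformly over the words $w$ of length at most $2n$. Apply the second bound to the last three terms in (4). By (5),
$$\sum_{i<n}D(1^i0^n)\ge\frac14\sum_{i<n}(i+n)-o(n^2).\tag{9}$$
Expanding the square, with the bins evaluated at the end of $w$, gives
$$\mathbb E\sum_xn(x)\big(\varepsilon(x)+\tfrac14\big)^2\le\frac{|w|}8-\frac{D(w)}2+o(n).$$
By (9), the sum of the left-hand side over the words $w=1^i0^n$ with $i<n$ is $o(n^2)$. Put $Q(w):=\sum_xn(x)|\varepsilon(x)+1/4|$. The Cauchy–Schwarz inequality yields
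$$\sum_{i<n}\mathbb E[Q(1^i0^n)]=o(n^2).\tag{10}$$

Let $i<n\le t$, and run the procedure on $1^i0^t$. A dry period with forecast $x$ adds $1/4-x$ to $n(x)(\varepsilon(x)+1/4)$. Comparing each bin after $1^i0^n$ and after $1^i0^t$, we obtain
$$\sum_{j=n}^{t-1}\big|c(i,j)-\tfrac14\big|\le Q(1^i0^n)+Q(1^i0^t).$$
By (10), the sum of $\mathbb E|c(i,j)-1/4|$ over the rectangle $\{i<n\le j<t\}$ is $o(t^2)$, uniformly in $n\le t$. For a fixed $r$, the rectangles with $n=\lfloor\ell t/r\rfloor$ for $\ell=1,\dots,r$ cover all but $O(t^2/r+t)$ of the pairs $i<j<t$. Let $t\to\infty$ and then $r\to\infty$. The statement about $3/4$ follows by exchanging the two actions. $\square$

### A.2 A Known Horizon

**Proposition 7.** *The minimum over order-blind procedures of $\max_{|w|=t}|D(w)|$ is $t/6+O(1)$.*

**Proof.** One period changes $D$ by at most $1$, so we may take $t=3n$. Put $u_i:=1^i0^{n-i}$, and consider two lists of $3n-1$ words each:

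| Wet list | Dry list | Range |
|---|---|---|
| $u_i\,1^{2n}$ | $u_i\,0^{2n}$ | $0\le i\le n$ |
| $0^j\,1^{3n-j}$ | $1^j\,0^{3n-j}$ | $n<j<2n$ |
| $1^{3n}$ | $0^{3n}$ | one copy for each $n<j<2n$ |

The wet list has $2n(n+1)+3n(n-1)=5n^2-n$ more rainy periods than the dry list. We bound the excess of its total expected forecast.

- The prefixes $u_i$ cancel.
- The displayed final runs in the first two rows visit tables $(i,j)$ with $n\le i+j<3n$. The wet runs visit those with $j<2n$, and the dry runs those with $i<2n$, once each. Only $n(n+1)/2$ tables are visited by the wet runs alone.
- The initial run $0^j$ of a wet word contributes no more than the corresponding dry word $0^{3n}$.
- A wet word $1^{3n}$ contributes at most $3n-j$ more than the initial run $1^j$ of the corresponding dry word. These excesses add up to $3n(n-1)/2$.

The excess is thus at most $2n^2-n$. Hence the total bias on the dry list exceeds that on the wet list by at least $3n^2$. There are fewer than $6n$ words, so one of them has $|D(w)|\ge n/2=t/6$.

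For the converse put $X_s:=\sum_{r\le s}\xi_r$. Forecast $c_{s+1}=1$ if $X_s\ge n$, forecast $0$ if $X_s\le-n$, and forecast $1/2$ otherwise. Let $n_+$ and $n_-$ be the numbers of forecasts equal to $1$ and to $0$. Then $2D(w)=n_+-n_--X_t$.

If $n_+=0$, this is at most $n$, because $n_-\ge-X_t-n$. Otherwise, let $s<t$ be the last time with $X_s\ge n$. Then $n_+\le s-n+1$ and $X_t\ge n-(t-s)$, so $2D(w)\le n+1$. By symmetry, $|D(w)|\le(n+1)/2$. $\square$

For a known horizon, the best guarantee for $K_t$ therefore lies asymptotically between $1/6$ and $1/4$. We have not determined its value.

### A.3 Rounding an Average

To *round $x$ with mesh $1/g$* is to choose one of the two adjacent multiples of $1/g$ at random, so that the mean is $x$. The following lemma is a version of the rounding argument of Kakade and Foster (2008).

**Lemma 8.** *Fix $a_1,\dots,a_t$ and $x_1,\dots,x_t$ in $[0,1]$, and a distribution of $g$ on $\{1,\dots,G\}$. Independently in each period, draw $g$ and let $c_s$ be $x_s$ rounded with mesh $1/g$. Then*
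$$\mathbb E[K_t]\le\mathbb E[1/g]+\frac{G+1}{\sqrt t}+\sup_\varphi\frac1t\sum_{s\le t}\varphi(x_s)(a_s-x_s),$$
*where $\varphi$ ranges over the $2G$-Lipschitz functions with $|\varphi|\le1$.*

**Proof.** Replacing $a_s-c_s$ by $a_s-x_s$ in (1) costs at most $t\,\mathbb E[1/g]$ in expectation. Given $f$, let $\varphi(x)$ be the expectation of $f$ at the rounding of $x$. Then $|\varphi|\le1$ and $\varphi$ is $2G$-Lipschitz. For every $f$, replacing $f(c_s)$ by $\varphi(x_s)$ costs at most
$$\sum_z\Big|\sum_{s\le t}\big(\mathbf 1_{c_s=z}-\mathbb P[c_s=z]\big)(a_s-x_s)\Big|.$$
The expectation of this is at most $\sum_z(\sum_s\mathbb P[c_s=z])^{1/2}\le(G+1)\sqrt t$, because there are at most $(G+1)^2$ values of $z$. $\square$

The constant $1/e$ comes from the next bound, on how far running averages can stay from their final value.

**Lemma 9.** *Let $a_1,\dots,a_n\in[0,1]$, and let $y_r$ be the average of $a_1,\dots,a_r$. Then*
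$$\sum_{r=1}^n|y_r-y_n|\le\frac ne+1+\ln n .$$

**Proof.** Put $y:=y_n$; we may assume that $0<y<1$. Let $Z$ be the piecewise linear function on $[0,n]$ with $Z(0)=0$ and slope $a_r-y$ on $(r-1,r)$. Then $Z(n)=0$. For $r-1<\tau\le r$, the number $Z(\tau)/\tau$ is within $1/r$ of $y_r-y$. It thus suffices to show that $\int_0^n|Z(\tau)|\,d\tau/\tau\le n/e$.

Let $(\alpha,\alpha+\ell)$ be a maximal interval on which $Z>0$. The slopes lie in $[-y,1-y]$, so $Z(\alpha+u)\le\min\{(1-y)u,\ y(\ell-u)\}$. Since $\alpha+u\ge u$, this interval contributes at most
$$\int_0^\ell\min\Big\{1-y,\ \frac{y(\ell-u)}u\Big\}\,du=\ell\,y\ln\frac1y\le\frac\ell e .$$
The same holds on the intervals where $Z<0$, with $1-y$ in place of $y$. The lengths of all these intervals add up to at most $n$. $\square$

**Proof of Theorem 4 (ii).** In period $s$, draw $g$ uniformly from $\{1,\dots,G_s\}$, where $G_s:=\lceil\ln(s+1)\rceil$, and round $x_s:=\bar a^{\mathbf b}_{s-1}(b_s)$ with mesh $1/g$. This procedure is order-blind. The rounding is unbiased and its variance tends to $0$, so the procedure is calibeating by (3).

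Fix the horizon $t$ and put $G:=G_t$. We have $G_s/G\to1$ uniformly over $t/\ln t\le s\le t$. The procedure can therefore be coupled with the one that uses $G$ throughout, so that they differ in $o(t)$ periods in expectation. Changing one forecast changes $tK_t$ by at most $2$. By Lemma 8, it remains to show that
$$\sum_{s\le t}\varphi(x_s)(a_s-x_s)\le t/e+o(t)$$
uniformly over the $2G$-Lipschitz functions $\varphi$ with $|\varphi|\le1$.

Consider one $b$-bin, with actions $a_1,\dots,a_n$ and running averages $y_r$, where $y_0=1/2$. Let $\Phi'=\varphi$. We sum by parts, as in the comparison of online and offline refinement scores in Foster and Hart (2023, 2026). Since $a_r-y_{r-1}=r(y_r-y_{r-1})$ and $|y_r-y_{r-1}|\le1/r$,
$$\begin{aligned}\sum_{r=1}^n\varphi(y_{r-1})(a_r-y_{r-1})&\le\sum_{r=1}^n\Big(r\big[\Phi(y_r)-\Phi(y_{r-1})\big]+\frac Gr\Big)\\&\le\sum_{r=0}^{n-1}\big[\Phi(y_n)-\Phi(y_r)\big]+G(1+\ln n).\end{aligned}$$
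The function $\Phi$ is $1$-Lipschitz, so Lemma 9 bounds this by $n/e+O((\ln t)^2)$. Summing over the bins gives $K^*(\zeta)\le1/e$, and part (i) gives equality. $\square$

**The procedure of Theorem 5.** We truncate the discounted average, which Mannor, Shamma, and Arslan (2007) showed to be weakly calibrated for binary outcomes. (For calibration with finite recall in general, see Foster and Hart 2018.) Put $\eta:=(\ln k)/k$ and $g:=\lceil\eta^{-1/2}\rceil$, and take $a_s=0$ for $s\le0$. The forecast $c_s$ is
$$x_s:=\eta\sum_{r=1}^k(1-\eta)^{r-1}a_{s-r}$$
rounded with mesh $1/g$.

Let $y_s$ be the same sum over all $r\ge1$. Then $|x_s-y_s|\le1/k$ and $y_{s+1}-y_s=\eta(a_s-y_s)$. If $\varphi=\Phi'$ is $2g$-Lipschitz and $|\varphi|\le1$, then
$$\sum_{s\le t}\varphi(y_s)(a_s-y_s)\le\frac1\eta\sum_{s\le t}\big[\Phi(y_{s+1})-\Phi(y_s)+g\eta^2\big]\le\frac1\eta+tg\eta .$$
Replacing $y_s$ by $x_s$ changes each term by at most $(2g+1)/k$. Lemma 8 now gives $K^*(\zeta)\le1/g+g\eta+(2g+1)/k=O(\sqrt\eta)$. $\square$

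### A.4 A Procedure for Many Actions

We prove the left inequality in Theorem 6. The idea is to forecast uniformly on a random sample of the frequent actions. A larger sample is more likely to contain the next action. A smaller sample changes less often, and so its bins last longer. With $L$ frequent actions, the two effects balance at a sample size of $\sqrt L$.

*The procedure.* Put $h:=\lceil(2/3)\log_2m\rceil$, $L^*:=2^h$, and $\beta:=1/(h+2)$. For a period $s\ge2$, let $T$ be the power of $2$ with $T<s\le2T$. Let $F_s(L)$ be the set of actions that occurred at least $T/L$ times before $s$. In each period, draw a *mode* as follows.

- With probability $\beta$, forecast the uniform distribution on $A$.
- For each $L\in\{1,2,4,\dots,L^*\}$, with probability $\beta$, draw a set $R$ that contains each action independently with probability $1/(2\sqrt L)$. In the mode $(L,R)$, forecast the uniform distribution on $S_s:=R\cap F_s(L)$, or on $A$ if $S_s$ is empty.

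This procedure is order-blind.

*Reduction to a fixed mode.* Given a large $t$, consider the last interval $(T,2T]$ that ends by time $t$; thus $T>t/4$. On this interval $F_s(L)$ increases with $s$ and has at most $2L$ members. For each mode $z$, cut the interval into *phases*, the maximal subintervals on which $S_s$ is constant. There are at most $m+1$ phases, and the uniform mode has just one. Let $\Omega(z)$ be the total overlap that would result if $z$ were used throughout and each phase were a separate bin.

Overlap is nonnegative, and merging sets of periods with the same forecast can only increase it. Thus (8) is at least the sum of the overlaps of the sets of periods that share a mode and a phase. Each action count in such a set is within $\sqrt T$, in expectation, of $\mathbb P[z]$ times the count in the whole phase. The number of these counts is bounded in terms of $m$. Therefore
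$$t\,\mathbb E[1-K_t]\ge\sum_z\mathbb P[z]\,\Omega(z)-O(\sqrt T).\tag{11}$$

Say that a period $s\in(T,2T]$ has *class* $L$ if the number of previous occurrences of $a_s$ lies in $[T/L,2T/L)$. Call it *rare* if that number is below $T/L^*$. One of these $h+2$ categories contains at least $\beta T$ periods.

*Case 1: at least $\beta T$ periods are rare.* Each action has at most $T/L^*$ rare periods. The uniform mode therefore has overlap at least $\beta T\min\{1,L^*/m\}\ge\beta Tm^{-1/3}$.

*Case 2: at least $\beta T$ periods have class $L$.* Write $F_s$ for $F_s(L)$, and let $I_s$ be the phase that contains $s$. Each action has at most $T/L$ periods of class $L$, and in these periods it belongs to $F_s$. Hence
$$\Omega(L,R)\ge\sum_{s\text{ of class }L}\mathbf 1_{a_s\in R}\,\min\Big\{1,\ \frac{|I_s|\,L}{|S_s|\,T}\Big\}.\tag{12}$$

Put $\ell:=\lceil\beta T/(8\sqrt L)\rceil$. Call $s$ *quiet* if $s+\ell\le2T$ and $|F_{s+\ell}\setminus F_s|\le\sqrt L$. An action lies in $F_{s+\ell}\setminus F_s$ for at most $\ell$ values of $s$. So at most $\ell+2\ell\sqrt L$ periods are not quiet, and for large $T$ this is at most $\beta T/2$.

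For a quiet period $s$ of class $L$, consider three events:

- $a_s\in R$, which has probability $1/(2\sqrt L)$;
- $R$ misses $F_{s+\ell}\setminus F_s$, which has probability at least $1/2$;
- $R$ contains at most $2\sqrt L$ members of $F_s\setminus\{a_s\}$, which has probability at least $1/2$ by Markov's inequality.

These events concern disjoint sets of actions, so they are independent. When all three occur, we have $|I_s|\ge\ell$ and $|S_s|\le3\sqrt L$, and the term of $s$ in (12) is at least $\beta/24$. Thus
$$\mathbb E_R[\Omega(L,R)]\ge\frac{\beta T}2\cdot\frac1{8\sqrt L}\cdot\frac\beta{24}\ge\frac{\beta^2T}{768\,m^{1/3}},$$
where we used $\sqrt L\le2m^{1/3}$.

In both cases the relevant modes have total probability $\beta$. Since $T>t/4$, inequality (11) gives $1-v_m\ge\beta^3/(3072\,m^{1/3})$. Finally, $1/\beta=O(\ln m)$. $\square$

## References

Braverman, M., J. Mao, J. Schneider, and S. M. Weinberg (2018), "Selling to a No-Regret Buyer," *ACM Conference on Economics and Computation*, 523–538.

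Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), "Calibeating Made Simple," arXiv:2603.22167.

Dawid, A. P. (1985), "Comment: The Impossibility of Inductive Inference," *Journal of the American Statistical Association* 80, 340–341.

Deng, Y., J. Schneider, and B. Sivan (2019), "Strategizing against No-Regret Learners," *Advances in Neural Information Processing Systems* 32.

Foster, D. P. and S. Hart (2018), "Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics," *Games and Economic Behavior* 109, 271–293.

Foster, D. P. and S. Hart (2023), "'Calibeating': Beating Forecasters at Their Own Game," *Theoretical Economics* 18, 1441–1474. Numbering follows the full version, arXiv:2209.04892.

Foster, D. P. and S. Hart (2026), "Proper Calibeating," arXiv:2605.26703.

Foster, D. P. and R. V. Vohra (1998), "Asymptotic Calibration," *Biometrika* 85, 379–390.

Hannan, J. (1957), "Approximation to Bayes Risk in Repeated Play," in *Contributions to the Theory of Games, Vol. III*, Princeton University Press, 97–139.

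Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association* 58, 13–30.

Hu, L., K. Tian, and C. Yang (2026), "Optimal Recalibration of an Online Predictor," arXiv:2607.19689.

Jain, A. and V. Perchet (2024), "Calibrated Forecasting and Persuasion," arXiv:2406.15680.

Kakade, S. M. and D. P. Foster (2008), "Deterministic Calibration and Nash Equilibrium," *Journal of Computer and System Sciences* 74, 115–130.

Lin, T. and Y. Chen (2024), "Generalized Principal-Agent Problem with a Learning Agent," arXiv:2402.09721.

Mannor, S., J. S. Shamma, and G. Arslan (2007), "Online Calibrated Forecasts: Memory Efficiency versus Universality for Learning in Games," *Machine Learning* 67, 77–115.

Oakes, D. (1985), "Self-Calibrating Priors Do Not Exist," *Journal of the American Statistical Association* 80, 339.

Stoltz, G. and G. Lugosi (2005), "Internal Regret in On-Line Portfolio Selection," *Machine Learning* 59, 125–159.
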